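# ON THE CONVERGENCE OF THE ITERATES OF ε-STEEPEST DESCENT FOR ANALYTIC COMPOSITIONS OF MAX-TYPE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Demyanov, Gamidov and Sivelina [1] minimize a smooth composition $f=F(x,y_1(x),\dots,y_m(x))$ of max-type functions by a version of ε-steepest descent [2]. They prove that, for a fixed tolerance $\varepsilon>0$ and a bounded level set, all limit points of the iterates are ε-inf-stationary. Such points often fill a continuum. We ask for which outer functions $F$ the iterates themselves must converge when the data are analytic.

For gradient methods, convergence follows from the Łojasiewicz inequality under standard descent conditions [3,4], and this has been extended to many nonsmooth methods [5,6]. These results require the step to control a subgradient of the objective or of a merit function. With ε fixed, however, the step can vanish where $f$ is smooth and its gradient is not zero. The well-known examples of nonconvergence in [7–9] are built from nonanalytic functions and do not settle the question either.

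We first replace the line search by short prescribed steps, and use a safeguarded choice from the bundle of directions. Suppose that $F=F(y)$ is analytic and that its partial derivatives have no zeros. We prove that this algorithm converges for all analytic inner functions with a bounded level set *if and only if* $F$ is, up to an increasing transformation, linear in the arguments in which it increases (Theorem 3). Thus weighted sums of maxima and minima are safe. For every other such $F$, a single maximum of two analytic functions on the plane makes the iterates spiral onto a closed curve, for all bounded step sizes with divergent sum and an open set of starting points.

We then show that with the exact line search of [1] even $F(y)=y$ is not safe. The iterates can accumulate on a whole circle for a maximum of four polynomials of degree at most three in three variables (Theorem 4).

## 2. THE QUASILINEAR CASE

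Let

$$f(x)=F(x,y_1(x),\dots,y_m(x)),\qquad y_i(x)=\max_{j\in 1:N_i}\phi_{ij}(x),\qquad x\in E_n, \tag{1}$$

where $F$ and $\phi_{ij}$ are real analytic on $E_{n+m}$ and $E_n$. A prime denotes the gradient. Write $F_i=\partial F/\partial y_i$, and let $I_+$ and $I_-$ be the sets of indices for which $F_i(x,y(x))$ is positive and negative, respectively. Fix $\varepsilon>0$ and $\mu>0$, and put

$$\delta_{ij}(x)=y_i(x)-\phi_{ij}(x),\qquad D(x_0)=\{x\mid f(x)\le f(x_0)\}.$$

Let $J_\varepsilon(x)$ be the set of multi-indices $j=(j_i)_{i\in I_+}$ with all $\delta_{ij_i}(x)\le\varepsilon$. Let $L_\mu(x)$ be the set of multi-indices $l=(l_i)_{i\in I_-}$ with all $\delta_{il_i}(x)\le\mu$. As in [1], define

$$\underline\partial_\varepsilon f(x)=\operatorname{co}\Big\{\frac{\partial F}{\partial x}+\sum_{i\in I_+}F_i\,\phi'_{ij_i}(x)\ \Big|\ j\in J_\varepsilon(x)\Big\},\qquad w_l(x)=\sum_{i\in I_-}F_i\,\phi'_{il_i}(x),$$

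with the derivatives of $F$ taken at $(x,y(x))$. Let $d_l(x)$ be the element of least norm in $w_l(x)+\underline\partial_\varepsilon f(x)$. A point $x$ is *ε-inf-stationary* if $d_l(x)=0$ for all $l\in L_0(x)$.

The algorithm of [1] stops at such a point. Otherwise it minimizes $f$ on each ray $x_k-t\,d_l(x_k)$, $t\ge0$, $l\in L_\mu(x_k)$, and moves to the best point found.

The *short-step algorithm* has the same stopping test and uses step sizes $t_k>0$. Call $l\in L_\mu(x_k)$ *admissible* if

$$e_l(x_k):=\sum_{i\in I_-}|F_i|\,\delta_{il_i}(x_k)\le\tfrac12t_k\|d_l(x_k)\|^2 .$$

Every $l\in L_0(x_k)$ is admissible. Let $d_k$ be a longest admissible vector $d_l(x_k)$, and set

$$x_{k+1}=x_k-t_kd_k .$$

Prescribed steps are suggested, for the constrained problem, in Remark 4 of [1]. Weighing the error $e_l$ against the predicted decrease is an idea familiar from [10]. If the bundle $L_\mu(x_k)$ has one element, as it does when $I_-$ is empty, there is no choice to make.

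We call $F$ *quasilinear* if, for a fixed partition of $1:m$ into $I_+$ and $I_-$,

$$F(x,y)=\Theta\Big(\sum_{i\in I_+}a_iy_i+G(x,y_-)\Big),\qquad y_-=(y_i)_{i\in I_-}, \tag{2}$$

where $\Theta$ and $G$ are analytic, $\Theta'>0$, $a_i>0$, and $\partial G/\partial y_i<0$ for $i\in I_-$.

We shall treat $-d_k$ as a common descent direction for several functions, as in [11]. For one function the following lemma is the Łojasiewicz inequality, and our proof follows its derivation from resolution of singularities in [12].

**Lemma 1.** *Let $p_1,\dots,p_s$ be analytic near $x^*$ and vanish at $x^*$. There are $c>0$ and $\theta\in(0,1)$ such that for each $x$ near $x^*$ some vector $v$ with $\|v\|\le1$ satisfies*

$$(p_j'(x),v)\ge c\,p_j(x)^\theta\quad\text{for all } j \text{ with } p_j(x)>0 .$$

*Proof.* Discard the functions that vanish identically. By [13, Corollary 4.9], there is a proper analytic map $\pi$ from an analytic manifold onto a ball around $x^*$ such that $(\prod p_j)\circ\pi$ is locally a monomial times a nonvanishing analytic function. The same then holds for each factor. In coordinates $\xi$ centred at a point of $\pi^{-1}(x^*)$ we therefore have

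$$p_j\circ\pi=\xi^{\alpha_j}U_j(\xi),\qquad U_j(0)\ne0,\qquad|\alpha_j|\ge1 .$$

Let $\xi$ be small and $p_j=p_j(\pi(\xi))>0$. The derivative of $p_j\circ\pi$ in the direction $\operatorname{sgn}\xi=(\operatorname{sgn}\xi_i)_i$ is

$$p_j\Big(\sum_{i:\,\alpha_{ji}>0}\frac{\alpha_{ji}}{|\xi_i|}+O(1)\Big)\ge\frac{p_j}{2\min\{|\xi_i|\mid\alpha_{ji}>0\}}\ge c\,p_j^{\,1-1/|\alpha_j|}.$$

The vector $D\pi(\xi)\operatorname{sgn}\xi$ is bounded and independent of $j$, so a fixed multiple of it serves as $v$. Since $\pi$ is proper, finitely many such charts cover the preimage of a neighbourhood of $x^*$. Take $\theta<1$ larger than all the exponents that occur. ∎

**Theorem 1.** *Let $F$ be quasilinear, the $\phi_{ij}$ analytic and $D(x_0)$ bounded. There is $\bar t>0$ such that the short-step algorithm with $t_k\le\bar t$ either terminates or satisfies $\sum\|x_{k+1}-x_k\|<\infty$. The limit is ε-inf-stationary if $t_k\not\to0$, and also if $\sum t_k=\infty$ and $N_i=1$ for all $i\in I_-$.*

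*Proof.* Removing $\Theta$ from (2) divides $d_l$ and $e_l$ by $\Theta'$, which lies between two positive constants on $D(x_0)$. This only rescales the step sizes, so we may assume that $\Theta$ is the identity. Suppose that the algorithm does not terminate. Then $d_k\neq0$ for all $k$.

For $\gamma\ge0$ and each multi-index $j$ put

$$P_j(x)=G(x,y_-(x))+\sum_{i\in I_+}a_i\phi_{ij_i}(x),\qquad P_j^\gamma=P_j+\sum_{i\in I_+}a_i\max\{\delta_{ij_i}-\gamma,0\}.$$

Note that $P_j^0=f$.

Let $x_k\in D(x_0)$, let $l$ be the chosen multi-index, and write $\Delta_k=x_{k+1}-x_k$. For $i\in I_-$,

$$y_i(x_{k+1})-y_i(x_k)\ge-\delta_{il_i}(x_k)+(\phi'_{il_i}(x_k),\Delta_k)-O(\|\Delta_k\|^2).$$

The $y_i$ are locally Lipschitz, and $(u,d_k)\ge\|d_k\|^2$ for all $u\in w_l(x_k)+\underline\partial_\varepsilon f(x_k)$. Hence Taylor's formula for $G$ gives, for $j\in J_\varepsilon(x_k)$ and small $\bar t$,

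$$P_j(x_{k+1})-P_j(x_k)\le e_l(x_k)-t_k\|d_k\|^2+O(t_k^2\|d_k\|^2)\le-\tfrac14\|d_k\|\,\|\Delta_k\|. \tag{3}$$

Next let $\gamma<\varepsilon$, and suppose that no gap $\delta_{ij}$ changes by more than $\varepsilon-\gamma$ during the step. We claim that for *every* multi-index $j$,

$$P_j^\gamma(x_{k+1})\le P_j^\gamma(x_k)-\tfrac14\|d_k\|\,\|\Delta_k\|. \tag{4}$$

Form $j'$ from $j$ by replacing each $j_i$ whose gap at $x_{k+1}$ exceeds $\gamma$ by an index whose gap there is zero. Let $a$ be the sum of the $a_i$ over the replaced positions. Then $P_{j'}-\gamma a\le P_j^\gamma$ everywhere, with equality at $x_{k+1}$. Since $j'\in J_\varepsilon(x_k)$, (4) follows from (3).

If $\bar t$ is small, (4) holds with $\gamma=0$ at every step. Thus the iterates stay in $D(x_0)$, and $\sum\|d_k\|\|\Delta_k\|<\infty$. In particular $\Delta_k\to0$, so for each $\gamma<\varepsilon$ inequality (4) holds for all large $k$.

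Let $x^*$ be a limit point. Choose $\gamma\in(0,\varepsilon)$ larger than every gap $\delta_{ij}(x^*)$ that is less than $\varepsilon$, and put

$$u_k=\min_j\,[P_j^\gamma(x_k)-P_j^\gamma(x^*)].$$

By (4), each term eventually decreases strictly to zero. Hence for large $k$,

$$0<u_{k+1}\le u_k-\tfrac14\|d_k\|\,\|\Delta_k\|,\qquad u_k\to0. \tag{5}$$

Suppose that $x_k$ is near $x^*$ and $j\in J_\varepsilon(x_k)$. For each $i\in I_+$, either $\delta_{ij_i}(x^*)\ge\varepsilon\ge\delta_{ij_i}(x_k)$, or this gap is less than $\gamma$ at both points. Therefore $P_j^\gamma-P_j$ is no larger at $x_k$ than at $x^*$, and

$$P_j(x_k)-P_j(x^*)\ge u_k. \tag{6}$$

Take $l\in L_0(x_k)$. Since $x_k$ is near $x^*$, also $l\in L_0(x^*)$. The analytic function

$$p_{jl}(x)=G\big(x,(\phi_{il_i}(x))_{i\in I_-}\big)+\sum_{i\in I_+}a_i\phi_{ij_i}(x)-P_j(x^*)$$

vanishes at $x^*$, and by (6) it is at least $u_k$ at $x_k$. Moreover, $d_l(x_k)$ is a convex combination of the gradients $p'_{jl}(x_k)$, $j\in J_\varepsilon(x_k)$. Lemma 1, applied to the finite family of all such functions, gives

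$$\|d_k\|\ge\|d_l(x_k)\|\ge c\,u_k^\theta.$$

By (5) and the concavity of $u^{1-\theta}$,

$$\|\Delta_k\|\le\frac{4}{c(1-\theta)}\big(u_k^{1-\theta}-u_{k+1}^{1-\theta}\big)$$

whenever $k$ is large and $x_k$ lies in a fixed ball around $x^*$. Start from an index at which $\|x_k-x^*\|$ and $u_k$ are both small. Summing shows, by induction, that the sequence stays in this ball and has finite length.

Finally, let $l\in L_0(x^*)$. Then $l\in L_\mu(x_k)$ for large $k$, and $e_l(x_k)\to0$. Whether or not $l$ is admissible,

$$\|d_l(x_k)\|^2\le\max\{\|d_k\|^2,\ 2e_l(x_k)/t_k\}.$$

Since $\sum t_k\|d_k\|^2<\infty$, the right-hand side tends to zero along a subsequence under either hypothesis of the theorem (under the second, $e_l=0$). As $J_\varepsilon(x_k)\subset J_\varepsilon(x^*)$ for large $k$, we obtain $d_l(x^*)=0$. ∎

## 3. THE NON-QUASILINEAR CASE

Let us now take $F=F(y)$. The vectors spanning $\underline\partial_\varepsilon f$ combine coefficients $F_i$, evaluated at the true maxima, with gradients of pieces that are not maximal. They need not be gradient fields. We first construct a spiralling field of the form $A'-\beta z'$, and then show how $F$ produces it.

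**Lemma 2.** *There are real analytic functions $z,A,\beta$ on the Riemann sphere $E_2\cup\{\infty\}$ and a bounded domain $\Lambda\subset E_2$, whose boundary consists of two circular arcs, with the following properties. Put $V=A'-\beta z'$.*

(i) *$0<z\le1$ in $\Lambda$, $z=A=0$ on $\partial\Lambda$, and $z(\infty)=1$.*

(ii) *$(V,z')\ge0$ in $\Lambda$.*

(iii) *For every $\bar t>0$ there is $z_*>0$ such that, if $x_0\in\Lambda$, $z(x_0)<z_*$, $0<t_k\le\bar t$ and $\sum t_k=\infty$, then the points $x_{k+1}=x_k-t_kV(x_k)$ stay in $\Lambda$, satisfy $V(x_k)\neq0$, and have $\partial\Lambda$ as their set of limit points.*

Along a closed level curve of $z$, the field $V$ has the same tangential component as $A'$, so it cannot point the same way all round. We shall squeeze the part where it points backwards into a corner of $\Lambda$, and cross that part along the gradient lines of $z$.

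*Proof.* **Coordinates.** Identify $E_2$ with $\mathbb C$. Put $\omega=e^{i\pi/4}(1+x)/(1-x)$ and $\Lambda=\{0<\arg\omega<\pi/2\}$. This is a lens in the unit disc with corners $\pm1$. The map $\zeta=\sigma+i\vartheta=2\log\omega$ takes it conformally onto the strip $0<\vartheta<\pi$, with $|\zeta'|=4/|1-x^2|\ge2$. Put

$$T=\tanh\sigma,\quad H=1-T^2,\quad C=\cos\vartheta,\quad S=\sin\vartheta,\quad z=SH.$$

The formulas

$$T=\frac{|\omega|^4-1}{|\omega|^4+1},\qquad z=\frac{4|\omega|^2\operatorname{Im}\omega^2}{(1+|\omega|^4)^2},\qquad zC=\frac{2\operatorname{Im}\omega^4}{(1+|\omega|^4)^2}$$

extend $T$, $z$ and $zC$ analytically to the sphere, and $z$ has the properties in (i).

The pair $(T,C)$ ranges over the interior of the square $\Sigma=[-1,1]^2$, and is near $\partial\Sigma$ when $z$ is small. The polynomial $Q=C^2+4T^2(1-C^2)$ is at least $1$ on $\partial\Sigma$.

**The field.** There is a polynomial $g(T,C)$, divisible by $Q^2$, such that

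- $Cg_T<0$ on the sides $C=\pm1$;
- $Tg_C>0$ on the sides $T=\pm1$, except possibly where $T=1$ and $-2/3<C<-1/3$.

Indeed, take a smooth $\psi$ with $\psi(-1)>1$, $\psi(1)<-1$, and $\psi'>0$ outside $(-2/3,-1/3)$. Then $g_0=\frac{1+T}2\psi(C)-\frac{1-T}2C$ satisfies these strict inequalities. Approximate $g_0/Q^2$ by a polynomial in the $C^1$ norm near $\partial\Sigma$, and multiply by $Q^2$.

Introduce the polynomials

$$p=-Cg_T/Q,\qquad r=2Tg_C/Q,\qquad \nu=\big((9-6TC)/10\big)^q .$$

The last is positive on $\Sigma$. As $q\to\infty$ it tends uniformly to $0$ where $TC\ge0$, and to $\infty$ where $TC\le-1/3$. We can therefore fix $q$ so that

$$2r-\nu TC>0\quad\text{on the sides }T=\pm1. \tag{7}$$

Let $\nabla$ be the gradient in $(\sigma,\vartheta)$. The vectors $\mathbf n=S\nabla\log z=(-2TS,C)$ and $\mathbf t=(C,2TS)$ are orthogonal and have squared length $Q$. Define

$$W=(pH+rS^2)\,\mathbf t-\nu S^3\,\mathbf n .$$

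Resolving $\nabla g=(Hg_T,-Sg_C)$ along $\mathbf t$ and $\mathbf n$ gives

$$W=-\nabla g-M\nabla\log z,\qquad M=S^2\big[(2THg_T+Cg_C)/Q+\nu S^2\big].$$

Here $M$ is a polynomial in $(T,C)$. Take an integer $N\ge11$ exceeding the degrees of $g$ and $M$, and set

$$A=z^Ng,\qquad\beta=z^{N-1}(Ng-M).$$

These are polynomials in $T$, $z$ and $zC$, so they are analytic on the sphere, and $A=0$ on $\partial\Lambda$. In $\Lambda$ we have $V=z^Ng'+z^{N-1}Mz'$. By conformality, every smooth function $u$ on $\Lambda$ satisfies

$$(u',-V)=|\zeta'|^2z^N\,Wu, \tag{8}$$

where $Wu$ is the derivative of $u$ along $W$.

Put $\chi=\log\tan(\vartheta/2)$, so that $C=-\tanh\chi$ and $d\chi=d\vartheta/S$. Direct calculation gives

$$W\log z=-\nu S^2Q,\qquad W\sigma=CpH+(Cr+2\nu TS^2)S^2,\qquad W\chi=2TpH+(2Tr-\nu C)S^2. \tag{9}$$

The first formula proves (ii). All three expressions are $O(\kappa)$, where $\kappa=H+S^2\ge z^2$.

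Consider $C\,W\sigma$ and $T\,W\chi$ as combinations of $H$ and $S^2$. On the sides $C=\pm1$ we have $S=0$, and the coefficient of $H$ in $C\,W\sigma$ is positive. On the sides $T=\pm1$ we have $H=0$, and the coefficient of $S^2$ in $T\,W\chi$ is positive by (7). At the corners of $\Sigma$ all four coefficients are positive. By compactness there is $c>0$ such that, for all large $R$,

$$\begin{aligned}W\sigma&\ge c\kappa\ \text{ on }\Pi_1=\{\chi\le-R\},&\qquad W\chi&\ge c\kappa\ \text{ on }\Pi_2=\{\sigma\ge R\},\\ W\sigma&\le-c\kappa\ \text{ on }\Pi_3=\{\chi\ge R\},&\qquad W\chi&\le-c\kappa\ \text{ on }\Pi_4=\{\sigma\le-R\}.\end{aligned} \tag{10}$$

**The iterates.** In $\Lambda$ we have $C'=((zC)'-Cz')/z=O(1/z)$, and hence $V=O(z^{N-1})$. If $z_k=z(x_k)$ is small, then $z\ge z_k/2$ along the segment $[x_k,x_{k+1}]$, which therefore lies in $\Lambda$.

Each of $\log z$, $\sigma$ and $\chi$ is a linear combination of the logarithms of $z$, $1\pm T$ and $z\pm zC$. These functions are smooth on $\overline\Lambda$ and at least $z^3/2$ there, so their logarithms have second derivatives $O(z^{-6})$. Put $s_k=t_k|\zeta'(x_k)|^2z_k^N$. The Taylor remainder of a step is $O(t_k^2z_k^{2N-8})=O(s_kz_k^3)$, and (8) yields

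$$u(x_{k+1})-u(x_k)=s_k\big[Wu(x_k)+O(z_k^3)\big],\qquad u\in\{\log z,\sigma,\chi\}. \tag{11}$$

For small $z_*$, (9) and (11) give $\log z_{k+1}-\log z_k\le-c_1t_kz_k^{N+2}$ with $c_1>0$. Thus $V(x_k)\ne0$ and $z_k$ decreases. It tends to zero because $\sum t_k=\infty$. Since the increments of $\log z$ are $O(s_k\kappa_k)$, it follows that

$$\sum s_k\kappa_k=\infty. \tag{12}$$

Also $z=O(|1-x^2|)$, so $s_k\to0$. In the $(\sigma,\chi)$-plane, therefore, the iterates tend to infinity in steps that tend to zero.

Let $k$ be large and $x_k\in\Pi_1\setminus\Pi_2$. Either $x_k\in\Pi_4$, where $\chi$ decreases by (10) and (11), or $|\sigma_k|<R$, in which case $\chi_k<-R-1$. In both cases $x_{k+1}\in\Pi_1$. Meanwhile $\sigma$ increases by at least $cs_k\kappa_k/2$. By (12), the iterates reach $\Pi_2$ without leaving $\Pi_1$. The same argument applies cyclically to $\Pi_2,\Pi_3,\Pi_4$.

Consequently $\sigma$ crosses $[-R,R]$ infinitely often in vanishing steps, both with $\chi\to-\infty$ and with $\chi\to+\infty$. Since $R$ is arbitrarily large, every point of both arcs is a limit point. There are no others, because $z_k\to0$. ∎

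**Theorem 2.** *Let $F$ be analytic on $E_m$. Suppose that for some $i$ and $y^0$ we have $F_i(y^0)>0$ and the gradients $F'(y^0)$ and $F_i'(y^0)$ are linearly independent. Then there are analytic inner functions on $E_2$, with $N_i=2$ and one piece for every other index, with the following property. For each $\bar t>0$ there is a nonempty open set of points $x_0$ such that $D(x_0)$ is bounded and, for all step sizes with $0<t_k\le\bar t$ and $\sum t_k=\infty$, the limit points of the short-step algorithm form the closed curve $\partial\Lambda$. The bundle has one element at every step.*

*Proof.* Let $i=1$, $f_0=F(y^0)$ and $c_0=F_1(y^0)$. The map $y\mapsto(F(y),F_1(y))$ is a submersion at $y^0$, so it has an analytic right inverse $\Psi$ near $(f_0,c_0)$. The functions of Lemma 2 are bounded. Hence for small $\eta\in(0,2\varepsilon/3)$ the map

$$Y(x)=\Psi\big(f_0+\eta c_0z(x)+\eta^2A(x),\ c_0+\eta\beta(x)\big)$$

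is analytic on all of $E_2$, and $F_1(Y)=c_0+\eta\beta>0$. Define

$$y_1=\max\{Y_1,\ Y_1-\eta(z+\tfrac12)\},\qquad y_i=Y_i\quad(i\ge2).$$

Where $z>-1/2$ we have $y=Y$ and $f=f_0+\eta c_0z+\eta^2A$. For small $\eta$, the limit of $f$ at infinity exceeds $f_0$, its value on $\partial\Lambda$. Thus $D(x_0)$ is bounded for $x_0$ near $\partial\Lambda$.

In $\Lambda$ the second piece of $y_1$ has gap at most $3\eta/2<\varepsilon$. There is one multi-index $l$, and $w_l+\underline\partial_\varepsilon f$ is the segment joining $f'$ to

$$f'-(c_0+\eta\beta)\,\eta z'=\eta^2(A'-\beta z')=\eta^2V .$$

By Lemma 2(ii), $(V,f'-\eta^2V)=\eta(c_0+\eta\beta)(V,z')\ge0$. So $\eta^2V$ is the element of least norm, and $x_{k+1}=x_k-\eta^2t_kV(x_k)$. Apply Lemma 2(iii). ∎

Theorem 2 covers, for example, $y_1y_2$, $y_1^2+y_2^2$ and $\log(e^{y_1}+e^{y_2})$. Together with Theorem 1 it gives the characterization.

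**Theorem 3.** *Let $F=F(y)$ be analytic on $E_m$, and suppose that none of the $F_i$ has a zero. The following are equivalent.*

(a) *For every $n$, all analytic inner functions on $E_n$, and every $x_0$ with $D(x_0)$ bounded, there is $\bar t>0$ such that the short-step algorithm with $t_k\le\bar t$ terminates or converges.*

(b) *For each $i\in I_+$, the gradient $F_i'$ is everywhere parallel to $F'$.*

(c) *$F$ is quasilinear.*

*Proof.* Theorem 2 shows that (a) implies (b), and Theorem 1 shows that (c) implies (a).

Assume (b). If $I_+$ is empty, take $G=F$ and let $\Theta$ be the identity. Otherwise let $1\in I_+$. For each $i\in I_+$ the form $dF/F_i$ is closed, since $dF_i\wedge dF=0$. In particular, $dF/F_1=d\Phi$ for an analytic function $\Phi$ on $E_m$, with $\Phi_1=\partial\Phi/\partial y_1=1$.

For $i\in I_+$, closedness of $dF/F_i=d\Phi/\Phi_i$ gives $d\Phi_i=\alpha\,d\Phi$ for some function $\alpha$. Comparing first components, we get $\alpha=\partial\Phi_i/\partial y_1=\partial\Phi_1/\partial y_i=0$. Thus $\Phi_i$ is a positive constant $a_i$, and $\Phi=\sum_{i\in I_+}a_iy_i+G(y_-)$ with $\partial G/\partial y_i=F_i/F_1<0$ for $i\in I_-$.

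The functions $\Phi,y_2,\dots,y_m$ are global coordinates, and $dF=F_1\,d\Phi$. Hence $F=\Theta(\Phi)$ with $\Theta'=F_1>0$. ∎

## 4. THE CASE OF EXACT LINE SEARCH

Let us return to the algorithm of [1]. Write $x=(p,h)\in\mathbb C\times\mathbb R=E_3$, and put

$$a=\|x\|^2-2,\qquad b=4(1-|p|^2),\qquad U=\bar p\,(a+ib),$$

$$f(x)=\max\Big\{\|x\|^2,\ \ \|x\|^2+3\operatorname{Re}\big(e^{2\pi ij/3}U\big)-\frac\varepsilon2\ \ (j\in1:3)\Big\}. \tag{13}$$

This has the form (1) with $F(y)=y$, and its level sets are bounded. Let $\Gamma$ be the circle $|p|=1$, $h=1$. The functions $\arg p$, $a$, $b$ are coordinates near $\Gamma$.

**Theorem 4.** *Let $f$ be given by (13). If $x_0$ is sufficiently near $\Gamma$ and $0<a/2<b<a$ at $x_0$, then the algorithm of [1] has a unique minimizer in each line search, does not terminate, and has $\Gamma$ as its set of limit points.*

*Proof.* Near $\Gamma$ we have $f=\|x\|^2$, and all four gaps are less than $\varepsilon$. Therefore

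$$\underline\partial_\varepsilon f(x)=\{2x+\operatorname{Re}(\lambda U')\mid\lambda\in\mathcal T\},$$

where $\mathcal T$ is the triangle with vertices $3e^{2\pi ij/3}$. It contains the disc $|\lambda|\le3/2$.

On $\Gamma$ we have $U'=\bar p(a'+ib')$. Its real and imaginary parts are independent, and $2x+\operatorname{Re}(\lambda U')=0$ for $\lambda=-p$, an interior point of $\mathcal T$. By continuity, the constraint $\lambda\in\mathcal T$ is inactive in the least-norm problem near $\Gamma$. So the direction is $d=2(x,v)v$, where $v$ is the analytic unit field spanning $\ker dU$, oriented so that $v=(ip,0)$ on $\Gamma$.

The unique minimizer of $\|\cdot\|^2$ on the ray is

$$x^+=x+sv,\qquad s=-(x,v)=-\tfrac12(a',v).$$

Since $f\ge\|\cdot\|^2$ everywhere, with equality near $\Gamma$, this is also the unique global minimizer of $f$ on the ray.

Suppose that $a>0$ is small and $\rho=b/a\in[1/2,1]$. The equation $dU(v)=0$ gives $(a',v)+i(b',v)=i(a+ib)+O(a^2)$. Thus $s=b/2+O(a^2)$ and $(b',v)=a+O(a^2)$. Since $a$ and $b$ are quadratic functions,

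$$a^+=a-s^2,\qquad b^+=b+\tfrac12ab-b^2+O(a^3),\qquad\arg p^+=\arg p+s+O(a^2).$$

It follows that

$$\rho^+=\rho+b\big(\tfrac12-\rho+\tfrac14\rho^2\big)+O(a^2).$$

The bracket equals $1/16$ at $\rho=1/2$ and $-1/4$ at $\rho=1$. For small $a$, therefore, $\rho^+\in[1/2,1]$ and $0<a^+<a$, so these estimates hold at every step.

Now $s_k$ is positive and comparable to $a_k$, and $a_{k+1}=a_k-s_k^2$. Hence $a_k$ is comparable to $1/k$. The iterates approach $\Gamma$, while $\arg p_k$ increases by amounts comparable to $1/k$. Every point of $\Gamma$ is thus a limit point. ∎

*Remark 1.* In Theorem 4 the exact step is always $t_k=1/2$. The smallness of $\bar t$ in Theorem 1 therefore cannot be dropped, nor replaced by a sufficient decrease of $f$ alone. For the same function (13), all sufficiently small constant steps give convergence.

*Remark 2.* Convergence depends on the representation of $f$. If all $F_i$ are positive, then $f$ is also the maximum of the analytic functions $F(x,\phi_{1j_1}(x),\dots,\phi_{mj_m}(x))$. Theorem 1 applies to this second representation, even when Theorem 2 applies to the first.

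*Remark 3.* For bundles with more than one element, Theorem 1 uses the admissibility rule of Section 2. We make no claim about short steps combined with the choice of the best function value. The negative results do not depend on this rule. Theorem 3 does not classify outer functions that depend explicitly on $x$ or have vanishing partial derivatives, and we have not treated the constrained problem.
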